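# On the rate of threshold estimation in nonlinear TAR processes with integer-valued innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the threshold in a contractive nonlinear autoregression whose innovations are integer valued, charge every integer and have all moments. The familiar rate $n$ then depends on a comparison between the entropy $H$ of the innovations and the mean contraction rate $\chi$ of the regression. For almost every threshold we define an exponent $\alpha\ge1$, equal to one exactly when $H\ge\chi$, and show that no estimator improves polynomially on the accuracy $n^{-1/\alpha}$ on a set of thresholds of positive measure. The Bayes estimator attains this exponent for almost every small smooth perturbation of the regression functions, and for linear regimes with almost every choice of slopes. For almost every such perturbation and almost every threshold with $H>\chi$, it converges at the exact rate $n$ to a Laplace law and is asymptotically efficient.

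## 1. Introduction

A threshold autoregressive (TAR) process follows one of two regressions, according to the side of a threshold on which it lies:

$$X_{j+1}=T_\theta(X_j)+\varepsilon_{j+1},\qquad T_\theta(x):=h(x)\mathbf 1_{\{x<\theta\}}+g(x)\mathbf 1_{\{x\ge\theta\}}.\tag{1.1}$$

The functions $h,g$ and the law of the i.i.d. innovations are known, and $\theta$ is estimated from $X^n=(X_0,\dots,X_n)$.

The basic fact of the subject is that a jump of the regression makes $\theta$ estimable at the rate $n$. Chan [4] proved this for least squares in the linear model. Chan and Kutoyants [5] found the limit law of the Bayes estimator for Gaussian noise. Chigansky and Kutoyants [6] extended it to nonlinear regressions and general innovation densities. Their limit is built from a Poisson process whose intensity is the invariant density at the threshold.

Other work covers correlated innovations [7], several regimes [13], unknown error laws in threshold regression [20], and null recurrent processes [3, 10]. In all of it, the threshold variable has a density, either by assumption or because the noise has one.

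This work asks what remains of the rate $n$ when the noise supplies no density. Real-valued recursions driven by integers are familiar from count time series [9]. Even the linear ones can fail to be strongly mixing [1] and can have singular invariant laws. We show that a jump is then not enough: the rate $n$ also requires the innovations to produce entropy at least as fast as the regression contracts.

The following conditions are assumed throughout.

**(a1)** The parameter set $\Theta$ is a compact interval, and the prior density $\pi$ is continuous and positive on it. The initial value $X_0=x_0$ is nonrandom.

**(a2)** The functions $h,g\in C^2(\mathbb R)$ have bounded second derivatives and satisfy $0<\rho_0\le|h'|,|g'|\le\rho<1$. The jump $\delta:=g-h$ does not vanish on $\Theta$.

**(a3)** The innovations are integer valued, have all moments, and $f(k):=\mathbf P(\varepsilon_1=k)>0$ for every $k\in\mathbb Z$.

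Put $f=0$ off $\mathbb Z$. The likelihood and the Bayes estimator are

$$L(\vartheta,X^n)=\prod_{j<n}f\big(X_{j+1}-T_\vartheta(X_j)\big),\qquad \tilde\theta_n=\frac{\int_\Theta\vartheta\,\pi(\vartheta)L(\vartheta,X^n)\,d\vartheta}{\int_\Theta\pi(\vartheta)L(\vartheta,X^n)\,d\vartheta}.$$

The rate is expressed through the function

$$\Lambda_\theta(s,t)=\lim_n\frac1n\ln\mathbf E_\theta\prod_{j=1}^nf(\varepsilon_j)^{s-1}|T'_\theta(X_{j-1})|^t,\qquad s>0,\ t\in\mathbb R,\tag{1.2}$$

where $T'_\theta$ is the derivative of the active branch. Let $t(s)$ be the root of $\Lambda_\theta(s,\cdot)=0$, let $\mu_\theta$ be the invariant law of (1.1), and set

$$\alpha(\theta)=\sup_{0<s\le1}\frac{1-t(s)}s,\qquad H=-\sum_kf(k)\ln f(k),\qquad\chi(\theta)=-\int\ln|T'_\theta|\,d\mu_\theta .$$

**Theorem 1.1.** *Under (a1)–(a3), for Lebesgue almost every $\theta$ the limit (1.2) exists, the chain has a unique invariant law, $1\le\alpha(\theta)<\infty$, and*

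$$\alpha(\theta)=1\iff H\ge\chi(\theta).$$

*For every sequence of estimators $(\bar\theta_n)$ and every $\eta>0$,*

$$\int_\Theta\mathbf P_\theta\Big(|\bar\theta_n-\theta|\le n^{-1/\alpha(\theta)-\eta}\Big)\,d\theta\to0.\tag{1.3}$$

This bound is attained for almost every member of each of the following two families.

**(L)** *Linear regimes.* Here $h(x)=\lambda\rho_1x+\beta_1$ and $g(x)=\lambda\rho_2x+\beta_2$, with arbitrary fixed $\rho_1,\rho_2\neq0$ and $\beta_1,\beta_2$. "Almost every" refers to Lebesgue measure on the set of $\lambda>0$ for which (a2) holds.

**(N)** *Nonlinear regimes.* Take any $h_0,g_0$ satisfying (a2), and a smooth function $B$ with $\mathbf 1_{[-1,1]}\le B\le\mathbf 1_{[-2,2]}$. For $b\in\{h,g\}$ put

$$b(x)=b_0(x)+c_*\sum_{m\ge0}\sum_{k\in\mathbb Z}8^{-m}\omega_{b,m,k}B(2^mx-k).$$

The constant $c_*>0$ is small enough for (a2) to hold uniformly over $\omega_{b,m,k}\in[0,1]$. "Almost every" refers to the product $\Pi$ of the uniform laws of these coefficients. The resulting $h,g$ are known to the statistician.

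**Theorem 1.2.** *Under (a1)–(a3), for almost every model in (L) or (N), almost every $\theta$, and all $p,\eta>0$,*

$$\mathbf E_\theta|\tilde\theta_n-\theta|^p=O\big(n^{-p/\alpha(\theta)+\eta}\big).$$

When the entropy is large enough, the conclusions of [6] are recovered, although neither an innovation density nor mixing is assumed.

**Theorem 1.3.** *Under (a1)–(a3), for almost every model in (N) and almost every $\theta$ with $H>\chi(\theta)$, the distribution function of $\mu_\theta$ has a derivative $\varphi(\theta)\in(0,\infty)$ at the point $\theta$. Moreover,*

$$n(\tilde\theta_n-\theta)\Longrightarrow\tilde u:=\frac{E_+-E_-}{2\varphi(\theta)},$$

*where $E_\pm$ are independent standard exponential variables, and all moments converge. The estimator is efficient: for any $(\bar\theta_n)$,*

$$\lim_{\eta\to0}\liminf_n\sup_{|\vartheta-\theta|<\eta}n^2\mathbf E_\vartheta(\bar\theta_n-\vartheta)^2\ge\mathbf E\tilde u^2=\frac1{2\varphi(\theta)^2}.\tag{1.4}$$

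**Remark 1.1.** If both regimes are linear with slopes of modulus $\rho$, then

$$\alpha=\max_{0<s\le1}\frac1s\Big(1-\frac{\ln\sum_kf(k)^s}{\ln(1/\rho)}\Big).$$

Thus $\alpha=1$ exactly when $\rho\ge e^{-H}$, and $\alpha\to\infty$ as $\rho\to0$. The optimal rate can therefore be slower than $\sqrt n$, or than any prescribed power of $n$. For example, if $f(k)\propto100^{-|k|}$, then $e^{-H}\approx0.89$, and $1/\alpha$ is about $0.69$ near $\rho=0.5$ and about $0.28$ near $\rho=0.1$.

## 2. The Proof

Only visits to a small neighbourhood of $\theta$ carry fine information about it. We show that the probability of coming within distance $r$ is $r^{\alpha+o(1)}$, and that it is asymptotically $2\varphi(\theta)r$ in the setting of Theorem 1.3. The difficulty is that the point at which the law must be examined also determines the dynamics.

Several ideas are borrowed from dynamics and fractal geometry. Approximation by finite systems of loops goes back to Katok [12]. The benefit of a typical position of the discontinuity is known for deterministic piecewise contractions [14]. Lemma 2.8 uses the transversality method of Solomyak [18] and Peres and Schlag [15], and treats rare failures of transversality in the spirit of Tsujii [19]. The family (L) relies on a theorem of Shmerkin and Solomyak [17], which rests on [11, 16].

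**Remark 2.1.** The constants $C,c>0$ may depend on the model, on $\theta$ and on fixed auxiliary parameters. They do not depend on $n$, on the scale $r$ or on the length of a word. We write $O(r^\infty)$ for a quantity that is $O(r^p)$ for every $p$, and $\mathbf P_x$ for the law of the chain started at $x$.

The Borel–Cantelli lemma is applied along $r=2^{-i}$ or along the word length. Auxiliary parameters range over countable sets. After one null set has been discarded, they may therefore be chosen depending on $\theta$ and on the model.

### 2.1 Words and loops

A *letter* $a=(b,k)$ consists of a branch $b\in\{h,g\}$ and an innovation $k\in\mathbb Z$. It acts by $F_a(x)=b(x)+k$. For a word $w=a_1\dots a_l$ put

$$F_w=F_{a_l}\circ\dots\circ F_{a_1},\qquad f_w=\prod_if(k_i).$$

The *orbit* of $w$ from $x$ is $y_0=x$, $y_i=F_{a_i}(y_{i-1})$.

Let $I\subset\Theta$ be a closed interval or a point. The word is *$I$-admissible from $x$* if $y_{i-1}\le\max I$ whenever $b_i=h$, and $y_{i-1}\ge\min I$ whenever $b_i=g$. It is *strictly admissible* if these inequalities are strict for $I=\{\theta\}$. Distinct words of equal length that are strictly admissible from the same point have distinct innovations.

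The functions $\ln|h'|$ and $\ln|g'|$ are bounded and Lipschitz. Summing $C\min(1,\rho^i|x-y|)$ over $i$ gives the distortion bound

$$|F'_w(x)|\le C(1+|x-y|)^C|F'_w(y)|.\tag{2.1}$$

Since $|T_\theta(x)|\le\rho|x|+C$, we also have

$$\mathbf E_x|X_j|^p\le C_p(1+\rho^{jp}|x|^p).\tag{2.2}$$

By (a3), $\sum_kf(k)^s(1+|k|)^p<\infty$ for all $s,p>0$.

Choose $k_*$ so large that the fixed point $z$ of the letter $a_*=(g,k_*)$ exceeds $\max\Theta+2+1/\rho_0$, and put $U=[z-1,z+1]$. A *loop* is a word that is strictly admissible from every point of $U$ and maps $U$ into itself. The letter $a_*$ is a loop, and so is any concatenation of loops.

**Lemma 2.1.** *For every $y\in\mathbb R$ and $l\ge1$ there is a word $v$ of length $l$, using only the branch $g$, which is strictly admissible from all of $U$ for all $\theta$ and satisfies*

$$\sup_{x\in U}|F_v(x)-y|\le C|F'_v(z)|\le C\rho^l.$$

*If $|y|\le R$, then $f_v\ge c_Re^{-Cl}$.*

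*Proof.* Let $J=[z,z+1/\rho_0]$. Since $g(J)+\mathbb Z=\mathbb R$, we can go back $l$ steps from $y$ through points of $J$. The orbit of the resulting word from any $x\in U$ stays within $1+1/\rho_0$ of these points, hence above $\Theta$. Now use (2.1). All innovations except the last are bounded independently of $y$. ∎

We call these words *steering words*.

### 2.2 The function $\Lambda$

Fix $s>0$ and $t\in\mathbb R$. With $V(x)=(1+|x|)^q$, define the multiplicative weight

$$G(w,x)=f_w^s|F'_w(x)|^t\frac{V(F_w(x))}{V(x)}.$$

The number $\lambda_*=\ln G(a_*,z)$ does not depend on $q$. Also $\limsup_{|x|\to\infty}V(F_a(x))/V(x)\le\rho^q$. By dominated convergence we can therefore choose $q$, and then $R$, so that

$$\sum_a\sup_{|x|>R}G(a,x)\le e^{\lambda_*-1}.\tag{2.3}$$

Put

$$S_l^I=\sum_{|w|=l}\sup\{G(w,x):w\text{ is }I\text{-admissible from }x\},\qquad S_l^\circ=\sum_{\text{loops},\ |w|=l}f_w^s|F'_w(z)|^t,$$

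with $\sup\emptyset=0$. The sequence $S_l^I$ is finite and submultiplicative, so

$$\Lambda^I:=\lim_ll^{-1}\ln S_l^I=\inf_ll^{-1}\ln S_l^I\ge\lambda_*.$$

The admissible starting points of a word form a finite intersection of closed half-lines, whose endpoints depend continuously on $I$. Hence $S_l^I\downarrow S_l^{\{\theta\}}$ as $I\downarrow\{\theta\}$, and

$$\Lambda^{\{\theta\}}=\inf\{\Lambda^I:I\ni\theta\text{ has rational endpoints}\}\tag{2.4}$$

for $\theta$ in the interior of $\Theta$.

**Lemma 2.2.** *For almost every $\theta$, the limit (1.2) exists for all $(s,t)$ and equals $\lim l^{-1}\ln S_l^\circ$. For rational $(s,t)$ it also equals $\Lambda^{\{\theta\}}$.*

*Proof.* By convexity in $(s,t)$ it suffices to treat rational values. The expectation in (1.2) lies between $cS^\circ_{n-1}$ and $CS_n^{\{\theta\}}$. By (2.1), $S_l^\circ$ is supermultiplicative up to a constant factor. It is therefore enough to prove that $\limsup l^{-1}\ln S_l^\circ\ge\Lambda:=\Lambda^{\{\theta\}}$.

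Let $\mathcal W_l^I$ be the set of words of length $l$ having an $I$-admissible orbit that starts and ends in $[-R,R]$. Let $\tilde S_l^I$ be the sum of $f_w^s|F'_w(0)|^t$ over this set, so that $\tilde S_l^I\le CS_l^I$. Cutting an orbit at its first and last visits to $[-R,R]$ and using (2.3), we get

$$e^{l\Lambda}\le S_l^{\{\theta\}}\le C(l+1)\sum_{i=0}^le^{(\Lambda-1)(l-i)}\tilde S_i^{\{\theta\}}.$$

Thus $\limsup l^{-1}\ln\tilde S_l^{\{\theta\}}\ge\Lambda$.

Fix $\zeta>0$ and put $\tau=e^{-\zeta l}$. Call $w$ *resonant* if $|F_v(\theta)-\theta|\le2\tau$ for some nonempty block $v$ of consecutive letters of $w$. Since $|F'_v|\le\rho$, a given word is resonant for a set of $\theta$ of measure at most $Cl^2\tau$. For almost every $\theta$ and every rational $I$, the resonant words therefore eventually contribute at most $e^{-\zeta l/2}\tilde S_l^I$ to $\tilde S_l^I$.

Choose $I\ni\theta$ with $\Lambda^I<\Lambda+\zeta/4$. It follows that, along a subsequence, the nonresonant words of $\mathcal W_l^{\{\theta\}}$ have total weight $e^{l\Lambda-o(l)}$.

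Take such a word, with its orbit $y_0,\dots,y_l$. At most one of these points is within $\tau$ of $\theta$, since two of them would make the word resonant. Append a letter that is admissible at $y_l$ and lands within $1/2$ of $z$. Each $y_i$ is a strictly monotone, 1-Lipschitz function of $y_0$. Hence the extended word is strictly admissible from one of the intervals $(y_0-\tau,y_0)$ and $(y_0,y_0+\tau)$, and it maps that interval into $U$.

Now prepend a steering word of length $\lceil C\zeta l\rceil$ that maps $U$ into this interval. The result is a loop. The construction is injective and decreases weights by a factor of at most $e^{C\zeta l}$, with $C$ independent of $\zeta$. Let $\zeta\to0$. ∎

The function $\Lambda_\theta$ is convex, and its slopes in $t$ lie in $[\ln\rho_0,\ln\rho]$. So $t(s)$ is well defined and continuous. Since $\Lambda_\theta(s,0)=\ln\sum_kf(k)^s$, we have $t(1)=0$, $t(s)\ge0$ on $(0,1]$, and $t(s)\to\infty$ as $s\to0$. Hence $1\le\alpha(\theta)<\infty$.

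### 2.3 Visits to the threshold: upper estimates

**Lemma 2.3.** *For almost every $\theta$ the following hold.*

*(i) For $0<\alpha'<\alpha(\theta)$ and $x\in\{x_0,z\}$,*

$$\sup_j\mathbf P_x(|X_j-\theta|\le r)\le Cr^{\alpha'}.$$

*(ii) For rational $\zeta\in(0,1]$ and any $M$, uniformly in $l\le M\ln(1/r)$,*

$$\mathbf P_{x_0}\Big(|X_l-\theta|\le r,\ \min_{j<l}|X_j-\theta|\le r^\zeta\Big)\le Cr^{1+\zeta/2}.$$

*Proof.* By monotonicity it suffices to consider $r=2^{-i}$.

(i) Fix rational $s\in(0,1]$, $t\ge0$, $\zeta>0$, and a rational interval $I$ with $\Lambda^I<0$. Let $\mathcal V$ be the set of words, of any length, that are $I$-admissible from some $|y|\le r^{-\zeta}$ with $|F'_w(y)|\ge\rho_0r$. Since $\sum_lS_l^I<\infty$,

$$\sum_{w\in\mathcal V}f_w^s\le Cr^{-t-q\zeta}.$$

Let $\theta\in I$, and consider the word followed by the chain up to time $j$. Take its shortest suffix $w$ whose derivative along the path has modulus at most $r$, or the whole word if there is none. Its length is $O(\ln(1/r))$. By (2.2) and (2.1), outside an event of probability $O(r^\infty)$ we have $w\in\mathcal V$ and $|F_w(x)-X_j|\le r^{1-C\zeta}$. Thus, uniformly in $j$,

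$$\mathbf P_x(|X_j-\theta|\le r)\le N_r(\theta)+O(r^\infty),\qquad N_r(\theta):=\sum_{w\in\mathcal V}f_w\mathbf 1_{\{|F_w(x)-\theta|\le2r^{1-C\zeta}\}}.$$

Since $s\le1$, we have $\int N_r^s\,d\theta\le Cr^{1-t-C\zeta}$. For almost every $\theta$, eventually $N_r(\theta)\le r^{(1-t-C\zeta)/s}$. The constants in the exponents do not depend on $\zeta$.

Given $\theta$, choose $s$ and $t>t(s)$ with $(1-t)/s>\alpha'$. Then choose $I$ by (2.4), and take $\zeta$ small.

(ii) Take $(s,t)=(1,0)$, for which $\Lambda^{\{\theta\}}=0$. By (2.4), it suffices to treat almost every $\theta$ in a rational interval $I$ with $\Lambda^I<\zeta/(8M)$.

Let $\mathcal V$ now consist of the words of length at most $M\ln(1/r)$ that are $I$-admissible from $x_0$ or from a point within distance 1 of $\Theta$. Then $\sum_{\mathcal V}f_w\le Cr^{-\zeta/8}$. With $\sigma=r^\zeta$, the probability in question is at most

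$$N_r(\theta):=\sum_{u,v\in\mathcal V,\ v\ne\emptyset}f_uf_v\mathbf 1_{\{|F_u(x_0)-\theta|\le\sigma,\ |F_{uv}(x_0)-\theta|\le r\}}.$$

In a nonzero term, the fixed point of $F_v$ lies within $C\sigma$ of $\theta$.

Cover $I$ by consecutive intervals $J$ of length $\sigma$. Let $A_J$ be the total weight of those $u$ for which $F_u(x_0)$ is within $\sigma$ of $J$. Let $A'_J$ be the total weight of those $v$ whose fixed point is within $C\sigma$ of $J$. Then $\int_JN_r\le2rA_JA'_J$, while $\sum_JA_J$ and $\sum_JA'_J$ are $O(r^{-\zeta/8})$. Two applications of the Cauchy–Schwarz inequality give

$$\int_IN_r^{1/2}\,d\theta\le\sum_J(2r\sigma A_JA'_J)^{1/2}\le Cr^{1/2+3\zeta/8}.$$

So the set $\{N_r>r^{1+\zeta/2}\}$ has measure $O(r^{\zeta/8})$, and Borel–Cantelli applies. ∎

### 2.4 Ergodic properties and the lower bound

From now on $\theta$ satisfies Lemmas 2.2 and 2.3, and $\mu=\mu_\theta$.

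**Lemma 2.4.** *Two chains driven by the same innovations and started at $x$ and $y$ satisfy*

$$\mathbf P\big(|X_j^x-X_j^y|>e^{-cj}\big)\le C(1+|x|+|y|)e^{-cj}.\tag{2.5}$$

*There is a unique invariant law, and it has no atoms.*

*Proof.* By Lemma 2.3(i), choose $\tau\in(0,1)$ with $\sum_j\mathbf P_z(|X_j-\theta|\le\tau\rho^j)\le1/2$. As long as the chain from $z$ avoids these events, every chain started in $[z-\tau,z+\tau]$ uses the same letters and stays within $\tau\rho^j$ of it.

The process $Y_j=|X_j^x|+|X_j^y|$ satisfies $\mathbf E(Y_{j+1}\mid\text{past})\le\rho Y_j+C$. For large $R$, the probability that it exceeds $R$ during $i$ consecutive steps is at most $C(1+Y_0)e^{-ci}$.

From $\{Y\le R\}$, some string of innovations of fixed length and of probability at least $c_0$ brings both chains into $[z-\tau,z+\tau]$. Indeed, keep both above $\Theta$ until they are within $1/2$ of each other, move them into $U$, and then repeat $k_*$.

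An *attempt* begins when $Y\le R$. It fails if this string does not occur, or if the chain subsequently started at $z$ meets one of the events above. Each attempt succeeds with probability at least $c_0/2$, and fails at its $j$-th step with probability at most $Ce^{-cj}$.

By (2.2) and Cauchy–Schwarz, failure at step $j$ followed by a wait of more than $i$ steps for $\{Y\le R\}$ has probability at most $Ce^{-c(i+j)}$. For small $c'$, the time $\varsigma$ between attempts therefore satisfies $\mathbf E(e^{c'\varsigma};\text{failure})\le1-c_0/4$. The starting time of the successful attempt thus has an exponential moment bounded by $C(1+Y_0)$. This proves (2.5).

By (2.5) and (2.2), the laws of $X_j^x$ converge weakly, uniformly for bounded $x$, to a law $\mu$ that does not depend on $x$ and has all moments. Lemma 2.3(i) gives $\mu\{\theta\}=0$. Hence $\mu$ is invariant, and it is the only invariant law. By Lemma 2.1 it charges every open interval.

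The atomic part of $\mu$ is also invariant. If it is nonzero, then $\mu$ is purely atomic and has two atoms in $[z-\tau,z+\tau]$. With probability at least $1/2$, the chains started at these atoms use the same letters forever. They then remain distinct while their distance tends to zero. But their laws are bounded by $C\mu$, so at each time both lie in a fixed finite set with probability above $3/4$. This is a contradiction. ∎

**Lemma 2.5.** *Let $\phi$ be bounded and continuous off $\theta$, let $a\in\{0,\pm1\}$, and put $\xi_j=a\ln f(\varepsilon_j)+\phi(X_{j-1})$. If $\int\phi\,d\mu<aH$, then for some $\eta\in(0,1)$,*

$$\mathbf E_x\exp\Big(\eta\sum_{j=1}^l\xi_j\Big)\le C(1+|x|)e^{-cl}.$$

*Proof.* Put

$$\Xi_l=\sum_{j\le l}\xi_j+K\ln\frac{1+|X_l|}{1+|X_0|}.$$

Its increments are bounded in modulus by $C+C\ln(1+|\varepsilon_j|)-\ln f(\varepsilon_j)$, which has a finite exponential moment. Since $\rho<1$, we can choose $K$ and $R$ so that $\mathbf E_x\Xi_1\le-1$ for $|x|>R$.

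For $|x|\le R$, Lemma 2.4 gives $\mathbf E_x\Xi_l\le C-cl$. Stopping at the first entrance to $[-R,R]$ extends this bound to all $x$. Fix $l$ for which it is negative. A Taylor expansion gives $\sup_x\mathbf E_xe^{\eta\Xi_l}<1$ for small $\eta\le1/K$. Iterate with the Markov property. ∎

*Proof of Theorem 1.1.* If $H\ge\chi$, Jensen's inequality gives $\Lambda_\theta(s,1-s)\ge(1-s)(H-\chi)\ge0$ for $s\le1$. Thus $t(s)\ge1-s$ and $\alpha=1$. If $H<\chi$, Lemma 2.5 with $a=-1$ and $\phi=\ln|T'_\theta|$ gives $\Lambda_\theta(1-\eta,\eta)<0$. Thus $t(1-\eta)<\eta$ and $\alpha>1$.

It suffices to prove (1.3) on each set $A=\{\theta:\gamma-\eta/2\le1/\alpha(\theta)<\gamma\}$, since finitely many such sets cover almost all of $\Theta$. Put $r=n^{-\gamma}$. A path that avoids $[\theta-r,\theta+r]$ has the same probability under all thresholds in that interval. By Lemma 2.3(i), for almost every $\theta\in A$ the laws of $X^n$ satisfy

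$$\sup_{|\vartheta-\theta|\le r}\|\mathbf P_\vartheta-\mathbf P_\theta\|_{TV}\to0.$$

By dominated convergence and Fubini's theorem, the integral in (1.3) over $A$ is at most

$$o(1)+\frac1r\int_\Theta\int_\Theta\mathbf P_\vartheta\big(|\bar\theta_n-\theta|\le rn^{-\eta/2}\big)\,d\theta\,d\vartheta\le o(1)+2|\Theta|n^{-\eta/2}.\qquad∎$$

### 2.5 Visits to the threshold: lower estimate

Call a finite set $W$ of loops *thick* if its words have the same length and the same number of letters with branch $g$, their maps have no common fixed point, and

$$|W|\min_{w\in W}\inf_U|F'_w|>1.$$

Let $\nu_W$ be the probability measure on $U$ with $\nu_W=|W|^{-1}\sum_w\nu_W\circ F_w^{-1}$.

**Lemma 2.6.** *For every $\alpha'>\alpha(\theta)$ there is a thick set $W$ with*

$$|W|\min_{w\in W}f_w\ge\Big(\max_{w\in W}\sup_U|F'_w|\Big)^{\alpha'-1}.\tag{2.6}$$

*Proof.* Call a triple $(\mathsf n,\mathsf u,\mathsf d)$ *attainable* if there are sets $W_l$ of loops of length $l$ such that, uniformly in $w\in W_l$ and on $U$,

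$$|W_l|\ge e^{l\mathsf n-o(l)},\qquad f_w\ge e^{-l\mathsf u-o(l)},\qquad|F'_w|=e^{-l\mathsf d+o(l)}.$$

It is enough to have such sets along a subsequence, since words can be concatenated and padded with $a_*$. Concatenation also shows that the attainable triples form a convex set. Hence the set $\mathcal K$ of ratios $(x,y)=(\mathsf n/\mathsf d,\mathsf u/\mathsf d)$ is convex, and $y\ge0$ on it.

Let $s\in(0,1]$ and $t=t(s)$, so that $S_l^\circ=e^{o(l)}$. Comparison with the sum at $s/2$ shows that loops with $f_w<e^{-Ml}$ contribute negligibly when $M$ is large. Sort the other loops into $O(l^2)$ classes by the integer parts of $\ln f_w$ and $\ln|F'_w(z)|$. Along a subsequence, the heaviest classes yield a point of $\mathcal K$ with

$$x-sy\ge t(s).\tag{2.7}$$

Suppose that $\mathcal K$ misses the open set $\{x>1,\ y-x<\alpha'-1\}$. By convex separation, for some $s\in[0,1]$,

$$(1-s)(x-1)+s(x-y+\alpha'-1)\le0\quad\text{on }\mathcal K.$$

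This says that $x-sy\le1-s\alpha'$. If $s>0$, then (2.7) gives $\alpha'\le\alpha$, which is false. If $s=0$, then $x\le1$ on $\mathcal K$, which contradicts (2.7) because $t(0+)=\infty$.

So $\mathcal K$ has a point with $x>1$ and $y-x<\alpha'-1$. From the corresponding $W_l$, keep the words with the most frequent number of $g$-letters. Extend each of them in two ways, by two fixed steering words of equal length that map $U$ to disjoint subintervals of $U$. For large $l$ the resulting set is thick and satisfies (2.6). ∎

The next proposition is the only place where Theorem 1.2 needs a typical model. It is proved in Section 2.6.

**Proposition 2.1.** *For almost every model in (L) or (N), the measure $\nu_W$ is absolutely continuous whenever $W$ is thick for some $\theta$.*

**Lemma 2.7.** *For such a model, almost every $\theta$, every $\alpha'>\alpha(\theta)$ and all small $r$, there is $l\le C\ln(1/r)$ with*

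$$\inf_{x\in U}\mathbf P_x(\theta<X_l<\theta+r)\ge cr^{\alpha'}.$$

*The same holds for the interval $(\theta-r,\theta)$.*

*Proof.* For a thick $W$, let $K$ be the set of Lebesgue points at which the density of $\nu_W$ is positive. Let $E_W$ be the union of the sets $F_v(K)$ over all steering words $v$. By Lemma 2.1 and (2.1), every real point has arbitrarily small neighbourhoods in which $E_W$ occupies a fixed positive proportion. By Lebesgue's density theorem, $E_W$ has full measure. There are countably many $W$, so almost every $\theta$ belongs to all the sets $E_W$.

Take $W$ from Lemma 2.6 and $v$ with $\theta\in F_v(K)$. Then $\nu_W\circ F_v^{-1}$ gives mass at least $cr$ to $(\theta+r/3,\theta+2r/3)$. Let $D=\max_w\sup_U|F'_w|$, and let $i$ be the least integer with $2D^i<r/3$.

At least $cr|W|^i$ of the words $uv$ with $u\in W^i$ then map all of $U$ into $(\theta,\theta+r)$. They are strictly admissible. By (2.6), their total probability is at least $crD^{i(\alpha'-1)}\ge cr^{\alpha'}$. ∎

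*Proof of Theorem 1.2.* Take $0<\gamma<1/\alpha'<1/\alpha(\theta)$ and $r=n^{-\gamma}$. From any $|x|\le n$, the chain enters $U$ within $C\ln n$ steps with probability at least $c$, by (2.2). By Lemma 2.7, a block of $C\ln n$ steps that starts in $[-n,n]$ therefore visits $(\theta,\theta+r)$ with conditional probability at least $cn^{-\gamma\alpha'}$. Comparison with a binomial variable shows that, outside an event of probability $O(n^{-\infty})$, there are at least $N=\lceil n^{(1-\gamma\alpha')/2}\rceil$ such visits before time $n$.

At each visit the branch is $g$ under $\theta$, and $h$ under every $\vartheta\ge\theta+r$. The Hellinger affinity of the two transitions is $\sum_k\sqrt{f(k)f(k+\delta(X_j))}$. It vanishes unless $\delta(X_j)$ is one of finitely many nonzero integers, so it is at most a constant $a\in(0,1)$.

Let $A$ be the event that there are at least $N$ visits and that the likelihood ratio of $h$ to $g$ over the first $N$ of these transitions is at most one. Applying Markov's inequality to the square root of this ratio and of its inverse gives

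$$\mathbf P_\theta(A^c)=O(n^{-\infty}),\qquad\sup_{\vartheta\ge\theta+r}\mathbf P_\vartheta(A)\le a^N.$$

Hence

$$\mathbf E_\theta\mathbf 1_A\int_{\vartheta\ge\theta+r}\frac{L(\vartheta,X^n)}{L(\theta,X^n)}\pi(\vartheta)\,d\vartheta\le a^N,$$

and the left side of $\theta$ is treated in the same way.

By Lemma 2.3(i), the likelihood is constant on $[\theta-n^{-K},\theta+n^{-K}]$ outside an event of probability $Cn^{1-K/2}$. Since $K$ is arbitrary, the expected posterior mass of $\{|\vartheta-\theta|\ge r\}$ is $O(n^{-\infty})$. Thus $\mathbf E_\theta|\tilde\theta_n-\theta|^p=O(n^{-p\gamma})$. ∎

### 2.6 Absolute continuity

*Proof of Proposition 2.1 for (L).* We use the following case of [17, Theorem A]. Let $\varkappa$ and $A_1,\dots,A_N$ be real analytic on an interval, with $\varkappa$ nonconstant and $0<\varkappa<1$. Suppose that distinct sequences $(w_i)$ give distinct functions $\sum_{i\ge0}\varkappa^iA_{w_i}$. Then, for almost every parameter with $N\varkappa>1$, this sum has an absolutely continuous law when the $w_i$ are independent and uniform.

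For a thick set of words of length $l$ we have $F_w(x)=D\lambda^lx+A_w(\lambda)$. Here $D$ does not depend on $w$, and $A_w$ is a polynomial of degree less than $l$. Replacing $W$ by $W^2$, we may assume $D>0$.

Consider the first position $i$ at which two loops differ. They have the same branch there, and different innovations. The products of their later slopes agree, because the total products agree. So the coefficients of $\lambda^{l-i}$ in their polynomials differ. Distinct sequences of words therefore give distinct power series in $\lambda$. The theorem applies to each of the countably many possible $W$. ∎

For (N) we need a quantitative estimate, which will also give Theorem 1.3. Fix a compactly supported Lipschitz function $\psi$ with $\int\psi=0$, and write $\psi_r(y)=\psi(y/r)/r$. Fix also a starting point $x$, constants $M$ and $C_0$, a large $R$, and positive numbers $\kappa\le1/10$, $\zeta\le\kappa/10$, $\tau<1$. Put $\sigma=r^\zeta$.

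*Cubes.* For each coefficient with $2^m\le1/\sigma$ and $|k|\le\sigma^{-2}$, cut $[0,1]$ into $\lceil1/\sigma\rceil$ equal intervals. This divides the space of $\omega$ into finitely many *cubes*. Let $\Gamma(\omega)$ be the minimum of 1 and $\sigma^{-5}$ times the least distance from one of these coefficients to an endpoint of its interval. There are $O(\sigma^{-3})$ such coefficients, so $\Pi(\Gamma<1)\le C\sigma$. Almost surely, $\Gamma=1$ for all small dyadic $r$.

*Words.* We consider words of a common length $l\le M\ln(1/r)$ with $\rho^l\le r$, whose innovations are at most $\sigma^{-1/2}$ in modulus. Their orbits $(y_i)$ start at $x$. For a suffix $v$, let $D_v$ be the derivative of $F_v$ along the orbit. Call $v$ *long* if $\rho_0^{|v|}<r^{1/10}$. As $\omega$ varies within a cube, the orbit points change by $O(\sigma)$, and $D_v$ changes by a factor $e^{O(l\sigma)}\le2$.

*Good positions.* Choose $i_0$ with $\sum_{j>i_0}\rho^j\le1/4$. A position $i>i_0$ is *good* if:

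- $|y_j|\le R$ for $i-i_0-1\le j\le i$;
- $|F_u(y_{i-1})-y_{i-1}|>\tau$ for every nonempty word $u$ of length at most $i_0$ with innovations at most $R^2$ in modulus.

All other positions are *bad*. The second condition can fail only when $y_{i-1}$ is within $\tau/(1-\rho)$ of a finite set of fixed points, which does not depend on $\tau$.

**Lemma 2.8.** *There is $\eta>0$, depending only on $M,\kappa,C_0$ and $f$, with the following property. Let $\mathcal Q$ be a cube, and let $\mathcal V$ be a set of words as above, with weights $p_w\ge0$ of sum at most one. Assume that:*

*(i) the words having prescribed letters $(b_i,k_i)$ at any given set of positions have total weight at most $\prod_iC_0f(k_i)$;*

*(ii) each word has a* witness *$\omega\in\mathcal Q$ at which it has at most $\eta l$ bad positions and at which, for each of its long suffixes $v$, the words ending in $v$ have total weight at most $r^\kappa|D_v|$.*

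*Then $Q(\omega,y)=\sum_wp_w\psi_r(F_w(x)-y)$ satisfies, for small $r$ and uniformly in $\mathcal Q$ and $\mathcal V$,*

$$\|Q\|^2:=\mathbf E_\Pi\Big(\Gamma\int Q^2dy\ \Big|\ \mathcal Q\Big)\le Cr^{\kappa/2}.$$

*Proof.* Sort the words into classes by their set of bad positions at the witness and by the letters in those positions. We first treat one class.

Let $w\ne w'$ belong to it. Let $i$ be the last position at which they differ, and let $v$ be their common suffix after it. Position $i$ is good for both words. For small $r$, the conditions of goodness hold throughout $\mathcal Q$ with $R+1$ and $\tau/2$ as the bounds. Put $d=y_i-y'_i$.

*Transversality.* We claim that either $|d|>\tau/10$ throughout $\mathcal Q$, or the derivative of $d$ in one of the subdivided coefficients is at least $c$ throughout $\mathcal Q$.

Suppose that $|d|\le\tau/10$ somewhere, and hence $|d|\le\tau/5$ everywhere in $\mathcal Q$. Fix $m$ with $4\cdot2^{-m}\le\tau/10$. Choose a bump $B(2^m\cdot-k)$ of the branch $b_i$ which equals 1 at $y_{i-1}$ throughout $\mathcal Q$.

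The derivative of $d$ in its coefficient, divided by $c_*8^{-m}$, is a sum over the earlier points of both orbits. The point $y_{i-1}$ contributes 1. A point $y_{i-1-j}$ or $y'_{i-1-j}$ contributes at most $\rho^j$ in modulus. It contributes only if it lies within $\tau/10$ of $y_{i-1}$ and the branch $b_i$ is applied to it. For $j\le i_0$ no further point can do so:

- If $y'_{i-1}$ did, the two innovations at position $i$ would differ, and so $|d|\ge1-\tau/10$.
- If $y_{i-1-j}$ did, with $j\ge1$, the letters between it and $y_{i-1}$ would move $y_{i-1}$ by at most $\tau/10$. This contradicts goodness for $w$.
- If $y'_{i-1-j}$ did, with $j\ge1$, then $y'_{i-j}$ would be within $\tau/10$ of $y_i+\mathbb Z$, and so within $3\tau/10$ of $y'_i+\mathbb Z$. One letter would take $y'_{i-1}$ to within $3\tau/10$ of $y'_{i-j}$. Continuing along $w'$ would give a word of length $j$ that moves $y'_{i-1}$ by less than $\tau/2$. This contradicts goodness for $w'$.

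The innovations of the words used here are $O(R)\le R^2$. The terms with $j>i_0$ sum to at most $1/2$ in modulus, and the claim follows. In either case,

$$\Pi(|d|\le u\mid\mathcal Q)\le Cu/\sigma,\qquad u>0.\tag{2.8}$$

Differentiating the recursion for the orbit also shows that the first two derivatives of $d$ in the chosen coefficient are bounded.

*Second moment.* Put $\Delta=F_w(x)-F_{w'}(x)$. The squared norm of the class is

$$\sum_{w,w'}p_wp_{w'}\,\mathbf E_\Pi\big(\Gamma r^{-1}\Psi(\Delta/r)\mid\mathcal Q\big),\qquad\Psi(u)=\int\psi(u+y)\psi(y)\,dy.$$

The function $\Psi$ is Lipschitz, compactly supported and has integral zero. Let $P$ be the total weight of the class.

For the diagonal terms, (ii) gives $p_w\le r^\kappa\rho^l\le r^{1+\kappa}$. They contribute at most $Cr^\kappa P$.

Suppose that $v$ is long. By (2.1) and monotonicity, $|\Delta|\ge c|D_v|\min(1,|d|)$. By (2.8), the expectation is at most $C/(\sigma|D_v|)$ in modulus. Summing over $w'$ by (ii), and then over the length of $v$ and over $w$, gives at most $Cl\sigma^{-1}r^\kappa P$.

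Suppose that $v$ is not long. Then $\Delta=\bar Dd$, where $\bar D$ is an average of $F'_v$. We have $r^{1/10}\le|\bar D|\le1$, and the derivative of $\bar D$ in the chosen coefficient is $O(l)$. The integrand vanishes unless $|d|\le Cr^{9/10}$. We may thus assume transversality and integrate over that coefficient. Only an interval of length $O(r^{9/10})$ matters.

If this interval is within $O(r^{9/10})$ of an endpoint of the range, then $\Gamma=O(\sigma^{-5}r^{9/10})$ on it, and the integral is $O(\sigma^{-5}r^{4/5})$.

Otherwise $d$ has a zero there. Replace $\Gamma$ by its value at the zero, and $\Delta$ by its linearization, whose error is $O(lr^{9/5})$. The new integral vanishes because $\int\Psi=0$. The replacement costs $O(\sigma^{-5}r^{4/5}+lr^{7/10})$. After division by the length of the range, which is of order $\sigma$, the expectation is $O(r^{1/2})$ in both situations.

Thus the class has squared norm at most $Clr^{\kappa-\zeta}P$. By (i), the sum of $\sqrt P$ over all classes is at most

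$$\sum_{j\le\eta l}\binom lj\Big(2\sum_k\sqrt{C_0f(k)}\Big)^j,$$

which is $O(r^{-\kappa/10})$ for small $\eta$. The triangle inequality completes the proof. ∎

*Proof of Proposition 2.1 for (N).* Fix a finite set $W$ of words of equal length, a rational starting point $x$, and the auxiliary parameters. Let $N$ be the least integer for which the words of $W^N$ have a length $l$ with $\rho^l\le r^3$. Give these words equal weights $|W|^{-N}$. Only finitely many letters occur, so (i) holds for a suitable $C_0$.

In each cube keep the words that have a witness, with suffix weights computed in all of $W^N$. Lemma 2.8 and Borel–Cantelli give, for almost every $\omega$,

$$\int Q(\omega,y)^2dy=O(r^{\kappa/4}).\tag{2.9}$$

Take an $\omega$ for which this holds for all choices of the data. Let $W$ be thick, and let $x\in U$. The words ending in a suffix that contains $j$ complete blocks have total weight at most $|W|^{-j}$. The derivative of that suffix has modulus at least $c(\min_w\inf_U|F'_w|)^j$. By thickness, the suffix condition in (ii) holds at $\omega$ for all words, if $\kappa$ is small.

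The measure $\nu_W$ has no atoms. Otherwise its atoms of maximal mass would form a finite set preserved by all the expanding maps $F_w^{-1}$, and would thus reduce to a common fixed point.

Choose $R$ larger than the modulus of every orbit point. Apart from the first $i_0$ positions, a block can then contain a bad position only if it starts within $C\tau$ of a fixed finite set. Up to an error $\tau$, its starting point is determined by the preceding $O(\ln(1/\tau))$ blocks and has law $\nu_W$. For small $\tau$, the indicators of such blocks are therefore dominated, after finitely many terms, by a stationary finitely dependent sequence of indicators of mean below $\eta/2$.

By Hoeffding's inequality, $\omega$ is a witness for all words except a set of weight $O(r^c)$. Together with (2.9) and $\rho^l\le r^3$, this gives

$$\int\Big|\int\psi_r(u-y)\,\nu_W(du)\Big|\,dy=O(r^c).$$

Take $\psi(y)=\phi(y)-2\phi(2y)$, where $\phi$ is a compactly supported Lipschitz probability density. The smoothed versions of $\nu_W$ at the scales $2^{-i}$ then form a Cauchy sequence in $L^1$. Hence $\nu_W$ is absolutely continuous. ∎

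### 2.7 The density at the threshold

**Lemma 2.9.** *In (N), for almost every $(\omega,\theta)$ with $H>\chi(\theta)$, there is $\varphi\in(0,\infty)$ such that for all $u_1<u_2$,*

$$r^{-1}\mu_\theta\big([\theta+ru_1,\theta+ru_2]\big)\to\varphi\cdot(u_2-u_1),\qquad r\to0.$$

*Proof.* We first show that, for each $\psi$ as above and almost every such $(\omega,\theta)$,

$$\int\psi_r(y-\theta)\,\mu_\theta(dy)=O(r^c),\qquad r=2^{-i}.\tag{2.10}$$

Fix the auxiliary parameters, with $x=x_0$, $C_0=1$ and $l=\lfloor M\ln(1/r)\rfloor$. Cut $\Theta$ into $\lceil1/\sigma\rceil$ equal intervals. A *cell* is the product of a cube and one of these intervals.

For each cell, take the words of length $l$ with innovations at most $\sigma^{-1/2}$ in modulus that are strictly admissible from $x_0$ throughout the cell. Give them the weights $f_w$. They have distinct innovation strings. So condition (i) of Lemma 2.8 holds, and the words ending in $v$ have total weight at most $f_v$.

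Let $\mathcal V_1$ consist of those words which, at some $\omega$ in the cube, have at most $\eta l$ bad positions and satisfy $f_v\le r^\kappa|D_v|$ for all long suffixes. Let $\mathcal V_2$ consist of the others. On the cell put

$$Q_j(\omega,\theta)=\sum_{w\in\mathcal V_j}f_w\psi_r(F_w(x_0)-\theta),\qquad j=1,2.$$

Call the cell *regular* if $\mathcal V_2$ has weight at most $\sigma^2$. Summing over the intervals of $\Theta$, and using Lemma 2.8 for $Q_1$, we obtain

$$\iint\Gamma Q_1^2\,d\theta\,d\Pi\le C\sigma^{-1}r^{\kappa/2},\qquad\iint_{\text{regular cells}}|Q_2|\,d\theta\,d\Pi\le C\sigma.$$

Hence, almost everywhere, $Q_1=O(r^c)$, and $Q_2=O(r^c)$ along the scales at which the cell is regular.

If the word followed by the chain lies in neither set, then either some innovation exceeds $\sigma^{-1/2}$ in modulus, or $\min_{j<l}|X_j-\theta|\le C\sigma$. The first event has probability $O(r^\infty)$. Lemma 2.3(ii), applied at a constant multiple of $r$, handles the second. Thus, almost everywhere,

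$$\mathbf E_\theta\psi_r(X_l-\theta)=Q_1+Q_2+O(r^{\zeta/2}).$$

Now choose the auxiliary parameters for the given $(\omega,\theta)$, in the following order.

1. By (2.5), choose $M$ so large that the last expectation differs from the integral in (2.10) by $O(r)$.
2. Apply Lemma 2.5 with $a=1$ and $\phi=-\ln|T'_\theta|$. This is where $H>\chi$ is used. A long suffix has length at least $c\ln(1/r)$. For small $\kappa$, all long suffixes therefore satisfy $f_v\le r^\kappa|D_v|$ outside an event of probability $O(r^c)$. The value of $\eta$ is now fixed.
3. The number of bad positions is at most $i_0+(i_0+3)\sum_{j\le l}\phi(X_j)$, for any continuous $0\le\phi\le1$ which equals 1 outside $[-R,R]$ and within $\tau/(1-\rho)$ of the finite set of fixed points. Since $\mu_\theta$ has no atoms, we can make $\int\phi\,d\mu_\theta$ arbitrarily small by choosing $R$ and then $\tau$. Apply Lemma 2.5 with $a=0$ to $\phi$ minus a small constant. It shows that there are at most $\eta l$ bad positions outside an event of probability $O(r^c)$.
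4. Choose $\zeta$ so small that these two exceptional probabilities are $o(\sigma^2)$.

The cell of $(\omega,\theta)$ is then regular for all small $r$, which proves (2.10).

Let $\phi$ now be a compactly supported Lipschitz probability density that is positive near zero. Taking $\psi(y)=\phi(y)-2\phi(2y)$ in (2.10) and summing over scales gives

$$\int\phi_r(y-\theta)\,\mu_\theta(dy)=\varphi+O(r^c),\qquad0\le\varphi<\infty.$$

Since $\alpha(\theta)=1$ and $\mu_\theta(U)>0$, Lemma 2.7 shows that the left side is at least $r^{o(1)}$. Hence $\varphi>0$.

Applying (2.10) to a countable dense family of test functions shows that the measures $r^{-1}\mu_\theta(\theta+r\,\cdot)$ converge vaguely, along dyadic $r$, to $\varphi$ times Lebesgue measure. Their masses on intervals then converge locally uniformly in the endpoints. This gives the limit along all $r$. ∎

### 2.8 The Poisson limit

*Proof of Theorem 1.3.* Fix $K\ge3$. For $j\ge l$, let $\hat X_j$ be the value at time $j$ of the chain restarted from $x_0$ at time $j-l$ with the same innovations. By (2.5) and (2.2), we can take $l=O(\ln(1/r))$ so that $\hat X_j$ is within $r^K$ of both $X_j$ and a stationary copy, outside an event of probability $r^K$.

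Let $I_j$ be the indicator of $\hat X_j\in[\theta+ru_1,\theta+ru_2]$. This sequence is stationary, and $I_j$ is independent of $\{I_i:|i-j|\ge l\}$. Lemma 2.9 and Lemma 2.3(ii) with $\zeta=1$ give

$$\mathbf EI_j=\varphi\cdot(u_2-u_1)r+o(r),\qquad\mathbf EI_iI_j=O(r^{3/2})\quad(0<|i-j|<l).$$

For such indicators, the Chen–Stein bound [2, Theorem 1] states that

$$\Big|\mathbf P\Big(\sum I_j=0\Big)-e^{-\sum\mathbf EI_j}\Big|\le\sum_{|i-j|<l}\mathbf EI_i\,\mathbf EI_j+\sum_{0<|i-j|<l}\mathbf EI_iI_j.$$

Over $(1+o(1))/r$ consecutive times, the right side is $O(lr^{1/2})$. The probability of no visit therefore tends to $e^{-\varphi\cdot(u_2-u_1)}$.

Let $\theta_n^-<\theta\le\theta_n^+$ be the nearest points to $\theta$ among $X_0,\dots,X_{n-1}$ and the endpoints of $\Theta$. Take $r=1/n$. The first $l$ times are negligible by Lemma 2.3(i), so

$$n(\theta-\theta_n^-,\ \theta_n^+-\theta)\Longrightarrow(E_-,E_+)/\varphi.\tag{2.11}$$

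For the tails take $r=u/n$ with $1\le u\le\sqrt n$. The sample contains at least $cu-1$ stretches of length $\lceil1/r\rceil$ separated by $l$ steps. In each of them, independently and with probability at least $c$, the sequence $\hat X$ visits the middle third of $(\theta,\theta+r)$. Hence

$$\mathbf P_\theta\big(n(\theta_n^+-\theta)>u\big)\le Ce^{-cu}+nr^K\le Cu^{2-K}.$$

For $\sqrt n<u\le n|\Theta|$, monotonicity gives the bound $Cu^{1-K/2}$. The left side of $\theta$ is treated in the same way. Since $K$ is arbitrary, all moments converge in (2.11).

For fixed $\theta$, the jump $\delta(\theta)$ has a continuous law under $\Pi$. So for almost every $(\omega,\theta)$, the function $\delta$ takes no integer value near $\theta$. Outside an event of probability $O(n^{-\infty})$, the likelihood is then constant on $(\theta_n^-,\theta_n^+]$ and zero elsewhere. On this event $\tilde\theta_n$ lies in that interval, and by continuity of $\pi$,

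$$\tilde\theta_n=\tfrac12(\theta_n^-+\theta_n^+)+o(\theta_n^+-\theta_n^-).$$

The limit law and the convergence of moments follow from (2.11).

Finally, the supremum in (1.4) is at least the normalized Bayes risk for the uniform prior on $J=(\theta-\eta,\theta+\eta)$. This risk is the average over $\vartheta\in J$ of $n^2$ times the expected posterior variance. For almost every $\vartheta$ with $H>\chi(\vartheta)$, that quantity tends to

$$\frac{\mathbf E(E_-+E_+)^2}{12\varphi(\vartheta)^2}=\frac1{2\varphi(\vartheta)^2}.$$

Fatou's lemma, followed by Lebesgue's differentiation theorem for the truncations of $\varphi^{-2}\mathbf 1_{\{H>\chi\}}$, gives (1.4). ∎

## 3. Discussion

The exponent has a simple heuristic reading. In $l$ steps the chain produces about $e^{lH}$ typical positions, each determined to a precision of about $e^{-l\chi}$. When $H>\chi$, there are enough of them to fill the line at that resolution. When $H<\chi$, a threshold drawn from a continuous prior falls between them, and only atypical strings of innovations can approach it. The cheapest sufficiently rich family of such strings determines $\alpha$. The same optimization gives the free energy of polymers on trees in the frozen phase [8].

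Some questions are not settled here. In the family (L), and in (N) when $H\le\chi$, we obtain the optimal exponent but no limit law. For the exceptional regression functions excluded from Theorem 1.2, only the lower bound (1.3) is proved. Positivity of $f$ on all of $\mathbb Z$ is used to steer the chain. Without it the invariant law can have gaps, so a corresponding theory would first have to decide which thresholds are identifiable.

## References

1. D. W. K. Andrews, Non-strong mixing autoregressive processes, *J. Appl. Probab.* 21 (1984).
2. R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* 17 (1989).
3. J. Brutsche, S. Hahn, A. Rohde, Self-organized regime switching in null-recurrent dynamics, arXiv:2604.25368.
4. K. S. Chan, Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model, *Ann. Statist.* 21 (1993).
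5. N. H. Chan, Yu. A. Kutoyants, On parameter estimation of threshold autoregressive models, arXiv:1003.3800.
6. P. Chigansky, Yu. A. Kutoyants, On nonlinear TAR processes and threshold estimation, arXiv:1110.0932.
7. P. Chigansky, Yu. A. Kutoyants, Estimation in threshold autoregressive models with correlated innovations, arXiv:1108.1536.
8. B. Derrida, H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, *J. Stat. Phys.* 51 (1988).
9. K. Fokianos, A. Rahbek, D. Tjøstheim, Poisson autoregression, *J. Amer. Statist. Assoc.* 104 (2009).
10. J. Gao, D. Tjøstheim, J. Yin, Estimation in threshold autoregressive models with a stationary and a unit root regime, *J. Econometrics* 172 (2013).
11. M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* 180 (2014).
12. A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, *Publ. Math. IHÉS* 51 (1980).
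13. D. Li, S. Ling, On the least squares estimation of multiple-regime threshold autoregressive models, *J. Econometrics* 167 (2012).
14. A. Nogueira, B. Pires, R. A. Rosales, Asymptotically periodic piecewise contractions of the interval, *Nonlinearity* 27 (2014).
15. Y. Peres, W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, *Duke Math. J.* 102 (2000).
16. P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, *Geom. Funct. Anal.* 24 (2014).
17. P. Shmerkin, B. Solomyak, Absolute continuity of self-similar measures, their projections and convolutions, *Trans. Amer. Math. Soc.* 368 (2016).
18. B. Solomyak, On the random series $\sum\pm\lambda^n$ (an Erdős problem), *Ann. of Math.* 142 (1995).
19. M. Tsujii, Fat solenoidal attractors, *Nonlinearity* 14 (2001).
20. P. Yu, Adaptive estimation of the threshold point in threshold regression, *J. Econometrics* 189 (2015).
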